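# On the Provably Efficient Classification of Data Structures with a Sublinear Number of Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Frasconi, Gori and Sperduti proposed to make the learning of DOAGs (Directed Ordered Acyclic Graphs) efficient by using one hidden unit for each of the $P$ distinct subgraphs of the training set. In this paper we show that, for $L$ graphs with symbolic labels and outdegree at most $O$, a number of units of order $L^{1-1/O}+\mathrm{polylog}\,P$ is enough. We draw a ball in weight space without looking at the graphs. With high probability, whatever the targets, the error has no local minima in this ball other than zero. Moreover, backpropagation with normalized steps reaches zero error after a number of updates that is polynomial in $L$ and in the number of units. The exponent $1-1/O$ is optimal, and the restriction to a region of weight space cannot be removed.

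## 1 Introduction

Recurrent networks can classify trees and acyclic graphs, and they can be trained by backpropagation through structure (BPTS) [Sperduti and Starita, 1997]. It is natural to ask how large the network must be for this training to succeed. Frasconi, Gori & Sperduti [1997] took the absence of local minima as their criterion. They stated that it holds when the number $n$ of hidden units reaches the *power pointer* $P$, the number of distinct subgraphs in the training set. Gori & Sperduti [2005] later refined this index by a reduction that also uses the labels. The 1997 argument follows a line of work on multilayer networks that ends with Yu & Chen [1995], whose theorem was disproved by Ding, Li & Sun [2019]. The general results that have replaced it exclude bad valleys or basins, and still use one unit per example [Venturi *et al.*, 2019; Li *et al.*, 2022].

Bounds on learning time have come from a different approach, which studies a ball around a random starting point and shows that descent stays inside it. Allen-Zhu, Li & Song [2019] did this for ReLU recurrent networks on separated sequences, with a number of units that is a large polynomial in both the number and the length of the sequences. Cayci & Eryilmaz [2024] treat diagonal recurrent networks and a restricted class of target functions. For feedforward networks with random inputs, fewer units than examples are known to suffice [Daniely, 2020; Bombari *et al.*, 2022].

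In this paper, we give such a guarantee for arbitrary collections of symbolic DOAGs with arbitrary targets. For $L\le P$ graphs of outdegree at most $O$, the condition $n\ge P$ is replaced by one of order

$$n\ \ge\ L^{1-1/O}+\mathrm{polylog}\,P .$$

For sequences and binary structures, the leading term is $\sqrt L$. We also bound the number of BPTS updates, and we show that the leading term is optimal within a logarithmic factor for every learning algorithm. To our knowledge, no earlier training guarantee for these networks covers all symbolic training sets with fewer units than examples. The architecture is the standard one and all its weights are trained. The initial weights are independent of the data, but they are structured rather than i.i.d.

## 2 Recurrent networks on labelled DOAGs

In this section, we fix the model, which is that of [Frasconi *et al.*, 1997]. It has three components.

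- *Learning environment.*

  Fix an integer $O\ge2$ and a finite alphabet $\Sigma\subset\mathbb R^m$. Unlabelled graphs correspond to $|\Sigma|=1$. Each node $v$ of a DOAG has a label $\mathbf u_v\in\Sigma$ and at most $O$ ordered children. We write $v.r$ for the $r$-th child, with $v.r=\mathrm{nil}$ if it is missing and $\mathrm{nil}.r=\mathrm{nil}$. For a word $\pi$ over $\{1,\dots,O\}$, the node $v.\pi$ is defined by iteration.

  The training set consists of $L$ DOAGs with supersources $s_1,\dots,s_L$. We put $y_l=1$ if the $l$-th target is $d^+$, and $y_l=-1$ if it is $d^-$.

- *Network.*

  With $n$ hidden units and $\mathbf x_{\rm nil}=0$, the network computes

  $$\mathbf a_v=\sum_{r=1}^O\mathbf V_r\mathbf x_{v.r}+\mathbf W[\mathbf u_v;1],\qquad \mathbf x_v=f(\mathbf a_v),$$

  $$A_l=\mathbf M'[\mathbf x_{s_l};1],\qquad o_l=f(A_l).$$

  Here $f:\mathbb R\to(f_-,f_+)$ is a $C^2$ bijection with

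  $$0<f'(a)\le C_f/(1+a^2),\tag{1}$$

  and $f_-<d^-<d^+<f_+$. The decay in (1) is an additional assumption, satisfied by the logistic function, $\tanh$ and $\arctan$. The vector of all weights is $\theta$. Norms are Euclidean unless marked otherwise.

- *Cost index.*

  We allow any threshold-LMS cost $E=\sum_lE_l$, where $E_l=\beta_\pm(o_l-d^\pm)$ according to the target. The function $\beta_+$ is continuous and vanishes for nonnegative arguments. For negative arguments it is positive and $C^1$, with negative derivative. The function $\beta_-$ satisfies the mirror conditions. Thus BPTS computes

  $$\nabla E_l=-c_l\,y_l\nabla A_l,\tag{2}$$

  where $c_l=c_l(\theta)>0$ if $E_l>0$. We take $c_l=0$ if $E_l=0$.

Throughout, $\log$ has base 2, and $C$ denotes constants that depend only on $O,\Sigma,f,d^\pm$.

## 3 A sublinear bound on the hidden units

In this section we state the bound and then examine how far it could be improved.

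**Definition 1** *Two nodes are* equivalent *if they have the same label and their $r$-th children are equivalent for every $r$, with* nil *equivalent only to itself. The* power pointer *of a collection of DOAGs is the number of classes of its nodes.*

Equal subgraphs are equivalent, so this number is at most the index defined in [Frasconi *et al.*, 1997]. No network distinguishes equivalent nodes. We therefore assume that $s_1,\dots,s_L$ are pairwise inequivalent. We do not assume that a solution with $E=0$ exists.

**Theorem 1** *There is an absolute constant $c_0$ with the following property. Let $P\ge L\ge2$, $0<\delta\le1/2$, and*

$$n\ \ge\ C\left(L^{1-1/O}\log\frac1\delta+\log^{c_0}\frac P\delta\right).\tag{3}$$

*From $n,L,P,\delta$ alone, one can draw random weights $\theta^0$ and fix $\rho,\eta>0$ with $\|\theta^0\|,\ 1/\rho,\ 1/\eta\le n^C$. Let $\Omega$ be the closed ball with center $\theta^0$ and radius $\rho$. For each collection of $L$ DOAGs with power pointer at most $P$, with probability at least $1-\delta$, the following hold simultaneously for all targets and all threshold-LMS costs.*

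*(a) There is $\theta^*\in\Omega$ with $E(\theta^*)=0$ such that, along the segment from any $\theta\in\Omega$ to $\theta^*$, every $E_l$ has negative derivative wherever it is positive. In particular, the restriction of $E$ to $\Omega$ has no local minima and no critical points with $E>0$.*

*(b) Start within distance $\rho/3$ of $\theta^0$ and, while $E>0$, repeat*

$$\theta\leftarrow\theta-\eta\,\frac{\mathbf g}{\|\mathbf g\|},\qquad \mathbf g=\sum_{l\in I}\nabla E_l(\theta).$$

*At each step, $I$ is any set of examples that includes one with $E_l>0$. Then $E=0$ after at most*

$$T=C\,nL\,(\log L)^C\log(1/\delta)$$

*updates.*

*Proof:* see Appendices A–C. □

Part (b) covers batch, mini-batch and on-line learning, with the examples in any order. The depth of the graphs and their number of paths play no role beyond the logarithm in (3).

**Corollary 1** *For fixed $\delta$, a number of hidden units of order $P^{1-1/O}$ suffices for (a) and (b). For outdegree at most two, the order is $\sqrt P$.*

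*Proof:* We have $L\le P$ and $\log^{c_0}P\le C\sqrt P$. □

The steps need not be normalized.

**Corollary 2** *On the event of Theorem 1, suppose that $c_l\le\kappa$ on $\Omega$ for all $l$. Then gradient descent from $\theta^0$ with the constant learning rate $\eta^2/(\kappa L)$ converges to a point with $E=0$. If, in addition, $c_l\ge\kappa_0>0$ whenever $E_l>0$, then it reaches $E=0$ within $\kappa LT/\kappa_0$ epochs.*

*Proof:* see Appendix C. □

For instance, for logistic units and the cross-entropy cut off at the targets, one can take $\kappa=1$ and $\kappa_0=\min(d^-,1-d^+)$.

The next result shows that the leading term of (3) is needed, even for unlabelled trees.

**Theorem 2** *Let $k\ge2$ and $L=k^O$. There is a collection of $L$ unlabelled trees of outdegree at most $O$, with power pointer $L+k$, for which the following hold.*

*(a) Let $f$ be the logistic function or $\tanh$. If $n\le L^{1-1/O}/(4O\log(4eL))$, then at most $2^{L/2}$ of the $2^L$ target assignments admit weights with $E=0$.*

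*(b) Suppose that, at some fixed $\theta$, every target assignment admits a direction in which all the $y_lA_l$ have positive derivative. Then $n\ge L^{1-1/O}/(2O)$.*

*Proof:* see Appendix D. □

At our $\theta^0$ all outputs equal $f(0)$. Hence, when $d^-<f(0)<d^+$, Theorem 1(a) implies the hypothesis of Theorem 2(b). For that conclusion, the order $L^{1-1/O}$ is exact.

**Example 1** Consider $L$ binary DOAGs with at most $N$ nodes each. Their power pointer is at most $LN$, and it can be close to this value. If $\log^{c_0}N\le\sqrt L$ and $\delta$ is fixed, then a number of units of order $\sqrt L$ is enough, and learning takes $L^{3/2}\,\mathrm{polylog}\,L$ updates.

**Example 2** No number of hidden units allows $\Omega$ to be replaced by the whole weight space. The following example adapts an idea of [Ding *et al.*, 2019].

Take $f=\tanh$, $d^\pm=\pm\frac12$, and the quadratic threshold cost. Use four one-node graphs, with the labels $\pm2$ positive and the labels $\pm1$ negative. Two steep units with thresholds at $\pm\frac32$ give $E=0$.

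Now, for any $n\ge2$, take input weights $w_i=0$, biases $b_i=1$, output weights $M_i=1$, and output bias $-n\tanh1$. All the $A_l$ vanish, so $E=1$. Near $A=0$, convexity gives $(\frac12-\tanh A)^2\ge\frac14-A$. Hence, for all nearby weights,

$$E\ge1-\sum_iM_i\big[f(b_i+2w_i)+f(b_i-2w_i)-f(b_i+w_i)-f(b_i-w_i)\big]\ge1,$$

because $f$ is concave on $(0,\infty)$. This is a local minimum with $E>0$. In particular, the unrestricted statement of [Frasconi *et al.*, 1997] does not hold as written.

## 4 Conclusions

We have shown that about $L^{1-1/O}$ hidden units, plus a polylogarithm of the power pointer, give a region free of local minima in which BPTS learns any classification in polynomial time. The region can be chosen before the data are seen, and the exponent cannot be lowered. The result concerns the training error only, and its constants are large. Whether the same number of units suffices with i.i.d. initial weights remains open.

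## Appendix

The proof of Theorem 1 has three parts. A few threshold units compute a fingerprint of every subgraph (A). The fingerprints address tables that can store any targets (B). A sigmoidal network imitates this system, with the table entries as its only sensitive weights (C).

### A. Fingerprints

A *system of gates* assigns bits to nodes recursively, all bits of nil being 0. Each gate has a *form* $z$, which is an affine function of $\mathbf u_v$ and of the bits at $v.1,\dots,v.O$. We require $|z(v)|\ge\frac12$ at every node. The bit of the gate at $v$ is 1 exactly when $z(v)>0$.

A *register* is an affine function $S$ of the same arguments, whose values lie in a fixed finite set $\mathrm{val}(S)$ with mutual distances at least 1. It comes with one gate $S-\nu+\frac12$ for each $\nu\in\mathrm{val}(S)$. We put $S(\mathrm{nil})=\mathrm{nil}$. The lowest gate indicates that $v\ne\mathrm{nil}$. The indicator of $S=\nu$ is the difference of two consecutive gates, or the top gate itself. Thus any function of $S(v.r)$ can appear in a form at $v$.

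Fix a linear function $\iota$ of the label whose values on $\Sigma$ are at least 1 apart. It is our first register.

**Lemma 1** *There is a random system of $F$ gates, including those of $\iota$, with the following properties. Both $F$ and the coefficients are bounded by $C\log^{c_1}(P/\delta)$, where $c_1$ is absolute. For each collection with power pointer at most $P$, with probability at least $1-\delta/2$, the vector $\varphi(v)$ of all the bits at $v$ separates the classes.*

The proof combines polynomial fingerprints, in the spirit of [Karp and Rabin, 1987], with the doubling argument for isolating a path [Agrawal *et al.*, 2015; van Melkebeek and Prakriya, 2017].

*Proof:*

**1. The hash.** Let $D$ be an absolute constant, fixed in step 4. Identify the $\omega=O^D$ words of length $D$ with $0,\dots,\omega-1$. The *crown* of $v$ is the list of the bits of $\iota$ at all $v.\pi$ with $|\pi|<D$. Two nodes are equivalent exactly when they have the same crown and equivalent descendants along every word of length $D$.

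Put $\tau(\mathrm{nil})=0$ and $\tau(v)=1+\max_{|\pi|=D}\tau(v.\pi)$. The nodes on a path are inequivalent, so $\tau\le P$. Let $\lambda(v)$ be the integer whose binary digits are those of $\tau(v)$ followed by the crown, and let $\lambda(\mathrm{nil})=0$. Then $0<\lambda(v)\le CP$.

Let $k=\lceil\log P\rceil$. Let $p,q$ be primes chosen below, with $q$ larger than the bound on $\lambda$. Draw $b_0,\dots,b_k$ independently and uniformly from $\{1,\dots,p-1\}$, and set

$$w_j(e)=b_j^{\,e}\bmod p,\qquad w(e)=\sum_{j=0}^k(Pp)^{k-j}w_j(e)\ge1 .$$

Define polynomials over $\mathbb F_q$ by $H_{\rm nil}=0$ and

$$H_v(Y)=\lambda(v)+\sum_{\pi=0}^{\omega-1}Y^{w(\omega\tau(v)+\pi)}H_{v.\pi}(Y).\tag{4}$$

Their degrees are at most $P(Pp)^{k+1}$. The hash is $h(v)=H_v(Y_0)$, for an independent uniform $Y_0\in\mathbb F_q$.

**2. Isolation.** We form an acyclic multigraph $\Gamma$. Its vertices are a sink and the pairs $(s,t)$ of distinct classes with $\lambda(s)=\lambda(t)$. For each $\pi$ such that $s.\pi$ and $t.\pi$ are inequivalent, an edge *named* $\omega\tau(s)+\pi$ leaves $(s,t)$. It enters $(s.\pi,t.\pi)$ if that pair is a vertex, and the sink otherwise.

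The graph has at most $P^2$ vertices, and every vertex reaches the sink. Since $\tau$ decreases along a path, each path has at most $P$ edges, all with different names. Two distinct paths with the same endpoints have different sets of names, as one sees at the vertex where they first separate.

Give each path the sum of the weights of its names. Each $w_j$-weight is less than $Pp$, so $w$ orders paths lexicographically by $(w_0,\dots,w_k)$. If two fixed distinct paths with the same endpoints have equal $w_j$-weight, then $b_j$ is a root of a nonzero polynomial over $\mathbb F_p$ of degree less than $\omega(P+1)$. This has probability at most $\omega(P+1)/(p-1)$.

Say that stage $j$ *succeeds* if, for all endpoints joined by a path of at most $2^j$ edges, exactly one such path minimizes $(w_0,\dots,w_j)$. At stage 0 there are at most $\omega$ candidates for each pair of endpoints.

Suppose stage $j$ succeeds. Consider a path that minimizes $(w_0,\dots,w_j)$ among those with given endpoints and at most $2^{j+1}$ edges. It splits into two paths of at most $2^j$ edges. Both are minimizers for stage $j$, since otherwise we could replace one of them. The path is therefore determined by the splitting vertex. This leaves at most $P^2$ candidates, which do not depend on $b_{j+1}$. Stage $j+1$ succeeds if $w_{j+1}$ separates them.

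Hence the probability that some stage fails is at most

$$(k+1)P^4(P^2+\omega)^2\,\omega(P+1)/(p-1).$$

This is at most $\delta/4$ for a prime $p$ with $\log p\le C\log(P/\delta)$.

**3. Separation.** Suppose all stages succeed, and let $s,t$ be distinct classes. If $\lambda(s)\ne\lambda(t)$, then $H_s-H_t$ has a nonzero constant term. Otherwise, repeated use of (4) writes $H_s-H_t$ as a sum over the paths from $(s,t)$ to the sink. Each path contributes $Y^{w(\mathrm{path})}$ times a polynomial with nonzero constant term. The lightest path is unique, so again $H_s\ne H_t$.

Thus $h$ fails to separate the classes with probability at most $P^3(Pp)^{k+1}/q$. This is at most $\delta/4$ for a prime $q$ with $\log q\le C\log^2(P/\delta)$.

**4. A circuit.** We use the following known result. The sum and the product of $N$ integers of $N$ bits, and the quotient and remainder of two such integers, are computed by majority circuits of constant depth and size polynomial in $N$ [Hesse *et al.*, 2002]. The maximum has such circuits too, by comparing all pairs.

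Let the *input of $v$* be its crown together with the pairs $(\tau,h)(v.\pi)$ for $|\pi|=D$. From this input, $(\tau,h)(v)$ is obtained by a fixed number of parallel rounds of the above operations. Indeed, $b_j^{\,e}\bmod p$ is the reduced product of those constants $b_j^{2^i}\bmod p$ that are selected by the bits of $e$. The powers of $Y_0$ modulo $q$ are obtained in the same way.

This gives a threshold circuit with integer coefficients, whose size and coefficients are polynomial in $\omega$, $|\Sigma|$ and $\log(P/\delta)$. Its depth is bounded by an absolute constant, *independently of $\omega$*. Let $D$ be that constant. By inserting copying gates, we arrange the circuit in exactly $D$ layers, each of which reads only the previous one.

**5. Spreading the circuit along the graph.** Our system holds two kinds of bits at $v$. The first is the crown, whose bits are either gates of $\iota$ or copies of bits at a child. The second is one bit $(\pi,g)$ for each word with $1\le|\pi|\le D$ and each circuit gate $g$ in layer $|\pi|$. This bit is the value of $g$ on the input of $v.\pi$, or 0 if $v.\pi=\mathrm{nil}$. The crown and the bits with $|\pi|=D$ make up the input of $v$.

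To compute $(r\pi',g)$ at $v$, we need the preceding layer of the circuit for the node $(v.r).\pi'$. This layer is held at $v.r$; when $\pi'$ is empty, it is the input of $v.r$. The crown of $v.r$ also holds the bit $\epsilon$ indicating that $(v.r).\pi'\ne\mathrm{nil}$. If $g$ tests whether an integer form $z_g$ is nonnegative, we use the form $z_g+\frac12-N_g(1-\epsilon)$, where the integer $N_g$ exceeds the sum of the absolute coefficients of $z_g$. Induction on the height of $v$ shows that all the bits are correct.

Finally, if $h$ separates the classes, then the input of $v$ determines the class of $v$. □

From now on, we condition on a $\varphi$ that separates the classes. Note that $\varphi(v)\ne0=\varphi(\mathrm{nil})$ for every node $v$.

**Lemma 2** *For every integer $B\ge1$ one can add gates that include a random register $S$ with $\Pr[S(v)=S(v')]\le2/B$ for all inequivalent nodes $v,v'$ of the collection. The number of added gates and their coefficients are bounded by $C(B+F\sqrt B)$.*

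*Proof:* Let $b=\lceil\sqrt B\rceil$. Draw the $t_{ri}$ independently and uniformly from $\{0,\dots,b-1\}$, and define the register

$$Q(v)=OFb\,\iota(\mathbf u_v)+\sum_{r,i}t_{ri}\varphi_i(v.r).$$

It has at most $|\Sigma|OFb$ values, and nodes with different labels never collide. If inequivalent nodes have the same label, then some $t_{ri}$ occurs in exactly one of the two sums. They therefore collide with probability at most $1/b$.

Take two independent copies $Q_1,Q_2$, and independent uniformly random functions $\psi_{ri}:\mathrm{val}(Q_i)\to\{0,\dots,B-1\}$. Put

$$S(v)=2OB\,\iota(\mathbf u_v)+\sum_{r:\,v.r\ne\mathrm{nil}}\ \sum_{i=1}^2\psi_{ri}(Q_i(v.r)).$$

This register has at most $2|\Sigma|OB$ values, and again different labels never collide. If inequivalent nodes have the same label, then their $r$-th children are inequivalent for some $r$. Except with probability $1/b^2\le1/B$, some value of $\psi_{r1}$ or $\psi_{r2}$ is then used in exactly one of the sums. In that case a collision has probability at most $1/B$. □

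### B. Tables

A *table* is a pair of registers $(S,S')$. Its *cells* are the triples $(\nu,r,\nu')$ with $\nu\in\mathrm{val}(S)$, $1\le r\le O$, and $\nu'\in\mathrm{val}(S')\cup\{\mathrm{nil}\}$. Example $l$ *touches* the $O$ cells

$$\big(S(s_l),\,r,\,S'(s_l.r)\big),\qquad r=1,\dots,O.$$

We use shrinking tables as in [Broder and Karlin, 1990], and back substitution as in [Majewski *et al.*, 1996]. The difficulty here is that examples with a common child have correlated cells. Write $\gamma=1-1/O\ge\frac12$.

**Lemma 3** *With at most $C(L^\gamma+F^2)$ further gates, one can draw $J\le C(1+\log\log L)$ tables for which the following holds with probability at least $\frac12$. For every $y\in\{\pm1\}^L$, the cells can be filled with real entries so that the entries touched by example $l$ sum to $y_l$. At most $L$ entries are nonzero, and each has absolute value at most $(1+O)^J$.*

*Proof:*

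**1. One table.** Let $I$ be a set of at most $N$ examples, where $N\ge1$ is real. Draw $S,S'$ independently by Lemma 2, with $\varepsilon=N^\gamma/B\le1$.

Call a class, or nil, *heavy at $r$* if it is the $r$-th child of more than $N^\gamma/\sqrt\varepsilon$ members of $I$. At most $\sqrt\varepsilon N^{1/O}$ values are heavy at each $r$. An example is determined by its root label and the classes of its children. Hence at most $|\Sigma|\varepsilon^{O/2}N\le|\Sigma|\varepsilon N$ members of $I$ have only heavy children.

For every other $l\in I$, fix an $r$ at which its child is not heavy. Say that $l$ *owns* its $r$-th cell if no other member of $I$ touches that cell. A member with an equivalent $r$-th child touches it with probability at most $2/B$. Any other member touches it with probability at most $4/B^2$. So $l$ fails to own the cell with probability at most

$$\frac{N^\gamma}{\sqrt\varepsilon}\cdot\frac2B+\frac{4N}{B^2}\le2\sqrt\varepsilon+4\varepsilon^2 .$$

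The expected number of members of $I$ that own no cell is therefore at most $7|\Sigma|\sqrt\varepsilon\,N$.

**2. A sequence of tables.** Put $\alpha_0=0$ and $\alpha_{j+1}=\frac98\alpha_j+1$, and let

$$N_j=L\,2^{-\alpha_j},\qquad B_j=\big\lceil C_1L^\gamma2^{-\alpha_j/8}\big\rceil,\qquad C_1=(672|\Sigma|)^2 .$$

Let $J$ be the first index with $N_J<1$, so that $J\le C(1+\log\log L)$. Draw independent tables with parameters $B_0,\dots,B_{J-1}$. Since $\alpha_j\ge j$, we have $\sum_jB_j\le CL^\gamma$ and $\sum_j\sqrt{B_j}\le CL^{\gamma/2}$. This gives the stated number of gates.

Let $I_0$ contain all the examples. Let $I_{j+1}$ consist of the members of $I_j$ that own no cell when step 1 is applied to $I_j$, $N_j$ and table $j$. Here $\varepsilon\le2^{-3\alpha_j/8}/C_1$. Given earlier tables for which $|I_j|\le N_j$, Markov's inequality yields

$$\Pr\big[|I_{j+1}|>N_{j+1}\big]\le7|\Sigma|\sqrt\varepsilon\;2^{1+\alpha_j/8}\le2^{-j/16}/48 .$$

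These bounds sum to less than $\frac12$. So $I_J$ is empty with probability at least $\frac12$.

**3. Filling the cells.** Put 0 in every cell without an owner, and process the tables from the last to the first. An example that owns a cell of table $j$ touches no other owned cell in tables $0,\dots,j$. We can therefore choose its entry so that its sum is $y_l$, and no subsequent choice changes that sum. The example touches $O$ cells of each later table. By induction, the entries of table $j$ are bounded by $(1+O)^{J-1-j}$. □

### C. Proof of Theorem 1 and Corollary 2

We use three known devices: the imitation of threshold gates by saturated sigmoids (see [Carrasco and Forcada, 2001]), the selection of examples by saturation (see [Yun *et al.*, 2019]), and twin units with large opposite output weights [Chizat *et al.*, 2019; Bombari *et al.*, 2022].

**The units.** Draw the system of Lemma 1 and $\lceil\log(2/\delta)\rceil$ independent copies of the tables of Lemma 3. With probability at least $1-\delta$, the fingerprint separates the classes and at least one copy succeeds. We assume this event, which does not involve the targets.

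Use one *address unit* for each gate. For each table $(S,S')$ and each $\nu\in\mathrm{val}(S)$, use two twin *memory units*, both with the form $z=S-\nu$. This form is either 0 or at least 1 in absolute value. We call the unit *active* at $v$ when $z(v)=0$.

By (3), with $c_0=2c_1+1$, fewer than $n$ units have been used. Let all the remaining ones be address units with the constant form $-1$, and call one of them *off*.

Define the *ideal output* $\bar x_{iv}$ to be $f_+$, $f(0)$ or $f_-$, according as $z_i(v)$ is positive, zero or negative. Put $\bar{\mathbf x}_{\rm nil}=0$. Let

$$\xi_v=[\mathbf x_{v.1};\dots;\mathbf x_{v.O};\mathbf u_v;1],$$

and let $\bar\xi_v$ be the same vector with ideal outputs. The bit of gate $i$ at $v.r$ equals $(\bar x_{i,v.r}-\bar x_{\mathrm{off},v.r})/(f_+-f_-)$, even when $v.r=\mathrm{nil}$. Hence $z_i(v)=\zeta_i\cdot\bar\xi_v$ for a vector $\zeta_i$ that vanishes on the coordinates of the memory units.

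**The ideal gradients.** Give the twins of each pair the signs $+$ and $-$. Let $\Phi_l$ be the vector in weight space that equals $\pm f'(0)\bar\xi_{s_l}$ on the incoming weights of each memory unit active at $s_l$, and 0 elsewhere. One pair is active in each table, so

$$\|\Phi_l\|\le\Phi_{\max}:=C\sqrt{nJ\log(1/\delta)} .$$

For a given table, the indicator of $S'(v.r)=\nu'$ equals $\chi_{r\nu'}\cdot\bar\xi_v$, where $\chi_{r\nu'}$ has at most three nonzero entries, each bounded by $C$. Each coordinate occurs in at most $O$ of these vectors.

Put $t=2+\max|f^{-1}(d^\pm)|$, and fill a successful copy of the tables by Lemma 3. On the incoming weights of the $+$ twin for $\nu$ in each of its tables, let the vector $\mathbf w$ equal

$$\frac t{f'(0)}\sum_{r,\nu'}\mathrm{entry}(\nu,r,\nu')\,\chi_{r\nu'} .$$

Let $\mathbf w$ vanish elsewhere. Then

$$\Phi_l\cdot\mathbf w=t\,y_l\quad\text{for all }l,\qquad\|\mathbf w\|\le R:=C\sqrt L\,(1+O)^J.\tag{5}$$

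**The initial weights.** Choose a number $Z\le n^C$, independent of the graphs and of the random draws, that is an upper bound for all of the following:

- the numbers $16$, $16C_f$, $\max_{[-1,1]}|f''|$, $On$ and $9R\sqrt{On+m+1}$;
- the norms $\|\zeta_i\|_1$;
- the norms of $\xi_v$, $\bar\xi_v$ and $[\mathbf x_v;1]$, for all weights.

This is possible because $f$ is bounded, $L\le n^2$, and the coefficients in Lemmas 1 and 2 are polynomial in $n$. Put

$$K=Z^8,\qquad\rho=3R/K .$$

In $\theta^0$, address unit $i$ has incoming weights $K^2\zeta_i$ and output weight 0. Memory unit $i$ has incoming weights $K\zeta_i$ and output weight $\pm K$, according to its sign. The output bias is 0. The twins cancel, so $A_l(\theta^0)=0$.

**Lemma 4** *For every $\theta\in\Omega$ and every $l$, we have $\|\nabla A_l(\theta)/K-\Phi_l\|\le1/Z$.*

*Proof:* The incoming weights of any unit, including the output unit, differ from their initial values by at most $Z/K$ in the norm $\|\cdot\|_1$.

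**1. Outputs.** By (1), $f(a)$ is within $C_f/|a|$ of the limit on the side of $a$. We first show, by induction on height, that all address outputs are within $Z/K^2$ of their ideal values. If this holds at the children of $v$, then

$$|a_{iv}-K^2z_i(v)|\le Z^2+Z^2/K\le K^2/4\qquad\text{for address units},$$

$$|a_{iv}-Kz_i(v)|\le2Z^2/K\qquad\text{for memory units}.$$

The activation of an address unit thus has the correct sign and absolute value at least $K^2/4$. Its output error is at most $4C_f/K^2\le Z/K^2$, which completes the induction. Moreover, $f'(a_{iv})\le Z/K^4$ for such a unit.

An inactive memory unit has the correct sign and $|a_{iv}|\ge K/2$, so $f'(a_{iv})\le Z/K^2$. An active one has $|a_{iv}|\le2Z^2/K$, so $|f'(a_{iv})-f'(0)|\le2Z^3/K$. In every case the output is within $Z^3/K$ of its ideal value. Hence

$$\|\xi_v-\bar\xi_v\|\le Z^4/K .$$

**2. Gradients.** Write $[\xi]_i$ for the vector $\xi$ placed on the incoming weights of unit $i$. The chain rule gives

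$$\nabla x_{iv}=f'(a_{iv})\big([\xi_v]_i+\mathbf e_{iv}\big),\qquad\mathbf e_{iv}=\sum_{r,j}(\mathbf V_r)_{ij}\nabla x_{j,v.r}.$$

We claim that $\|\nabla x_{iv}\|\le2Z^2$ for all units, and that $\|\nabla x_{iv}\|\le2Z^2/K^4$ for address units. Assume this at the children of $v$. The initial recurrent weights read only address units, so

$$\|\mathbf e_{iv}\|\le K^2Z\cdot\frac{2Z^2}{K^4}+\frac ZK\cdot2Z^2\le\frac{4Z^3}K\le Z .$$

Therefore $\|\nabla x_{iv}\|\le2Zf'(a_{iv})$, and the claim follows from step 1.

In particular, an inactive memory unit has $\|\nabla x_{iv}\|\le2Z^2/K^2$. An active one satisfies

$$\big\|\nabla x_{iv}-f'(0)[\bar\xi_v]_i\big\|\le\frac{2Z^3}K\cdot2Z+Z\cdot\frac{Z^4+4Z^3}K\le\frac{2Z^5}K .$$

**3. The output unit.** The gradient $\nabla A_l$ is $\sum_iM_i\nabla x_{is_l}$, plus $[\mathbf x_{s_l};1]$ on the output weights. The latter term has norm at most $Z$. Replacing $\mathbf M$ by its initial value changes the sum by at most $2Z^3/K\le Z$. Adding the estimates of step 2 over at most $Z$ memory units, we obtain

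$$\|\nabla A_l/K-\Phi_l\|\le(2Z^6+2Z)/K\le1/Z .\qquad\square$$

**Part (a).** Put $\theta^*=\theta^0+\mathbf w/K$, which lies within $\rho/3$ of $\theta^0$. For $\theta\in\Omega$, integrating Lemma 4 from $\theta^0$ gives

$$|A_l(\theta)-K\Phi_l\cdot(\theta-\theta^0)|\le K\rho/Z=3R/Z .$$

Using Lemma 4 again, together with (5) and $\|\theta^*-\theta\|\le2\rho$, we get

$$y_l\nabla A_l(\theta)\cdot(\theta^*-\theta)\ \ge\ t-y_lA_l(\theta)-9R/Z\ \ge\ t-y_lA_l(\theta)-1 .$$

If $E_l(\theta)>0$, then $y_lA_l(\theta)<t-2$. Hence, throughout $\Omega$,

$$E_l(\theta)>0\ \Longrightarrow\ y_l\nabla A_l(\theta)\cdot(\theta^*-\theta)\ge1.\tag{6}$$

Taking $\theta=\theta^*$ shows that $E(\theta^*)=0$. Applying (2) and (6) at each point of a segment that ends at $\theta^*$ proves (a).

**Part (b).** Inequality (6) allows us to argue as for the perceptron [Novikoff, 1962; Sontag and Sussmann, 1989]. Let $G=K(\Phi_{\max}+1)$, which bounds $\|\nabla A_l\|$ on $\Omega$, and put $\eta=1/G$. By construction, $\|\theta^0\|$, $1/\rho$ and $1/\eta$ are at most $n^C$. With $\sigma=\sum_{l\in I}c_l>0$, equations (2) and (6) give

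$$\mathbf g\cdot(\theta-\theta^*)\ge\sigma,\qquad\|\mathbf g\|\le G\sigma.\tag{7}$$

So $\mathbf g\ne0$, and each update decreases $\|\theta-\theta^*\|^2$ by at least $2\eta/G-\eta^2=1/G^2$. The initial distance from $\theta^*$ is at most $2\rho/3$, so all the iterates remain in $\Omega$. The number of updates is at most

$$(2\rho G/3)^2=4R^2(\Phi_{\max}+1)^2\le C\,nL\,J(1+O)^{2J}\log(1/\delta)\le T .\qquad\square$$

**Corollary 2.** Let $I$ contain all the examples, and put $\mu=1/(\kappa LG^2)$. Since $\sigma\le\kappa L$, (7) shows that the update $\theta\leftarrow\theta-\mu\mathbf g$ decreases $\|\theta-\theta^*\|^2$ by at least

$$2\mu\sigma-\mu^2G^2\sigma^2\ge\mu\sigma .$$

The iterates thus remain in $\Omega$, and the successive values of $\sigma$ have a finite sum. By (7), so do the step lengths, and the iterates converge. If some $E_l$ were positive at the limit, then $c_l$ would be bounded away from zero near it, which contradicts $\sigma\to0$.

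Under the additional hypothesis, $\sigma\ge\kappa_0$ while $E>0$. The number of epochs is then at most $(2\rho/3)^2/(\mu\kappa_0)\le\kappa LT/\kappa_0$. □

### D. Proof of Theorem 2

For each $(j_1,\dots,j_O)\in\{1,\dots,k\}^O$, take the tree whose root has a chain of $j_r$ nodes as its $r$-th subtree. There are $L$ classes of roots and $k$ classes of chains.

The activation of hidden unit $i$ at a root has the form $\sum_r\alpha_{i,r,j_r}$, where the bias and the label are absorbed in the first term. Hence $A_1,\dots,A_L$ depend smoothly on $\theta$ through only

$$N=Okn+n+1\le2Okn$$

quantities, namely the $\alpha_{i,r,j}$ and the output weights.

**(a)** If $E=0$, then $y_l$ is the sign of $A_l-f^{-1}((d^-+d^+)/2)$. For either activation function, this quantity can be written as

$$m_0+\sum_{i=1}^n\frac{m_i}{1+\prod_rt_{i,r,j_r}},\qquad t_{i,r,j}>0 .$$

Clearing the positive denominators gives $L$ polynomials of degree at most $d=On+1\le N$ in $N$ variables. By Warren's theorem [1968], when $L\ge N$ such polynomials take at most $(4edL/N)^N$ sign vectors in $\{\pm1\}^L$. The hypothesis gives $N\le L/(2\log(4eL))$. The number of sign vectors is therefore at most $(4eL)^N\le2^{L/2}$.

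**(b)** Suppose that $\sum_lb_l\nabla A_l(\theta)=0$ with $b\ne0$. Choose targets with $y_lb_l=|b_l|$, and take the scalar product with the corresponding direction. The result is positive, which is a contradiction. So the $L$ gradients are linearly independent, and $L\le N\le2Okn$. □

## References

M. Agrawal, R. Gurjar, A. Korwar, and N. Saxena. Hitting-sets for ROABP and sum of set-multilinear circuits. *SIAM Journal on Computing*, 44(3), 2015.

Z. Allen-Zhu, Y. Li, and Z. Song. On the convergence rate of training recurrent neural networks. In *NeurIPS*, 2019. arXiv:1810.12065.

S. Bombari, M.H. Amani, and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. In *NeurIPS*, 2022. arXiv:2205.10217.

A.Z. Broder and A.R. Karlin. Multilevel adaptive hashing. In *Symposium on Discrete Algorithms*, 1990.

R.C. Carrasco and M.L. Forcada. Simple strategies to encode tree automata in sigmoid recursive neural networks. *IEEE Transactions on Knowledge and Data Engineering*, 13(2), 2001.

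S. Cayci and A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: A nonasymptotic analysis. arXiv:2402.12241, 2024.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. In *NeurIPS*, 2020. arXiv:1911.09873.

T. Ding, D. Li, and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.

P. Frasconi, M. Gori, and A. Sperduti. On the efficient classification of data structures by neural networks. In *International Joint Conference on Artificial Intelligence*, 1997.

M. Gori and A. Sperduti. The loading problem for recursive neural networks. *Neural Networks*, 18(8), 2005.

W. Hesse, E. Allender, and D.A.M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 65(4), 2002.

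R.M. Karp and M.O. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31(2), 1987.

D. Li, T. Ding, and R. Sun. On the benefit of width for neural networks: Disappearance of basins. *SIAM Journal on Optimization*, 32(3), 2022.

B.S. Majewski, N.C. Wormald, G. Havas, and Z.J. Czech. A family of perfect hashing methods. *The Computer Journal*, 39(6), 1996.

D. van Melkebeek and G. Prakriya. Derandomizing isolation in space-bounded settings. In *Computational Complexity Conference*, 2017.

A.B.J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

E.D. Sontag and H.J. Sussmann. Backpropagation separates when perceptrons do. In *International Joint Conference on Neural Networks*, 1989.

A. Sperduti and A. Starita. Supervised neural networks for the classification of structures. *IEEE Transactions on Neural Networks*, 8(3), 1997.

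L. Venturi, A.S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20, 2019.

H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

X.H. Yu and G.A. Chen. On the local minima free condition of backpropagation learning. *IEEE Transactions on Neural Networks*, 6(5), 1995.

C. Yun, S. Sra, and A. Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. In *NeurIPS*, 2019. arXiv:1810.07770.
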